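# On the Complexity of Controlling Proportional Multiwinner Voting: Hardness from Priceability Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang (2023) showed that certain axioms make voter control hard for every approval-based multiwinner rule satisfying them. None of his axioms does so for candidate control. We ask whether one natural axiom, satisfiable in polynomial time, can force all eight standard control problems to be hard, and show that priceability does. For every anonymous priceable rule, seven of the problems are NP-hard under many-one reductions that do not depend on the rule. The eighth, constructive control by adding candidates, admits no such reduction unless P = NP. We nevertheless prove it NP-hard for every such rule under a randomized reduction with two queries, which is deterministic if the rule is neutral. Six of the eight results need only one distinguished candidate. In contrast, we give an irresolute rule with justified representation for which all four destructive problems are polynomial-time solvable.

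## 1 Introduction

The chair of an election may try to influence its outcome by adding or deleting voters or candidates. She may want some distinguished candidates to win (constructive control) or to lose (destructive control). This gives eight standard problems, and a rule is regarded as resistant to a type of control if the corresponding problem is computationally hard [2, 12].

Resistance is usually proved one rule at a time. For approval-based multiwinner voting (ABMV), Yang [21] also derived it from axioms. He showed that destructive control by adding voters is hard for all neutral rules that avoid unapproved candidates whenever possible. He also showed that voter control is hard for all rules that agree with approval voting when the votes have equal size. These axioms cannot force hardness of candidate control, because approval voting satisfies them and its candidate control problems are easy [21, Table 3]. This suggests the following question.

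> Is there a natural axiom, satisfied by some efficiently computable rule, such that every rule satisfying it resists all eight types of control?

We show that *priceability*, a proportionality axiom of Peters and Skowron [18], is such an axiom. For one of the eight types, resistance is established by a randomized reduction with two queries. A committee is priceable if voters with equal budgets can buy its members at a common price so that the supporters of no loser keep more than this price. Sequential Phragmén and the Method of Equal Shares, completed by sequential Phragmén, find such committees in polynomial time [15, 18].

As in [21], votes form a multiset, so rules are anonymous. Otherwise, a rule may choose among the priceable committees in any way. Table 1 lists our hardness results.

**Table 1.** Control for an arbitrary priceable rule. Here $J$ is the set of distinguished candidates, $m$ the number of candidates, $k$ the committee size, and $\ell$ the chair's budget. All problems except CCAC are NP-hard under many-one reductions.

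| Problem | Result | Holds even if | Reference |
|---|---|---|---|
| CCAV | W[2]-hard for $\ell$ | one vote is registered | Thm. 1 |
| CCDV | W[2]-hard for $\ell$ | $k=\lvert J\rvert=1$ | Thm. 2 |
| CCAC | NP-hard under randomized two-query reductions | $\lvert J\rvert=1$ | Thm. 4 |
| CCDC | NP-hard | $\lvert J\rvert=1$ | Thm. 6 |
| DCAV | W[1]-hard for $k+\ell$ | $\lvert J\rvert=1$ | Thm. 7 |
| DCDV | W[2]-hard for $\ell$ | $k=1$ | Cor. 1 |
| DCAC | W[1]-hard for $k+\ell$ | $\lvert J\rvert=1$ | Thm. 7 |
| DCDC | W[1]-hard for $m-\ell$ | $\lvert J\rvert=1$ | Thm. 7 |

### 1.1 Related Works and Our Main Contributions

Constructive control goes back to Bartholdi, Tovey, and Trick [2], and destructive control to Hemaspaandra, Hemaspaandra, and Rothe [12]. The latter authors also built a hybrid single-winner rule resisting all standard types of control [13]. Control of ABMV rules was studied by Yang [20, 21], and [21] is the work closest to ours. Faliszewski et al. [7] proved NP-hardness of candidate control for Phragmén's rule and Equal Shares in participatory budgeting. Their results concern particular rules, whereas ours show that no other priceable committee rule avoids the hardness.

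Some axioms are known to make it hard even to find a winning committee. Examples are perfect representation [19], justified representation with Pareto optimality [5], and weak forms of proportionality and neutrality with consistency [17]. This route to hardness is unavailable for priceability.

Our contributions are as follows.

1. We prove that all eight problems are hard for every priceable rule, in the senses given in Table 1. To our knowledge, no polynomial-time satisfiable ABMV axiom was previously known to force hardness of candidate control.
2. For constructive control by adding candidates, we prove that no single many-one reduction works for all priceable rules unless P = NP (Theorem 3). We overcome this obstacle with a win-win argument: either the rule itself detects a hidden set packing, or the chair can reproduce an election on which it fails to do so (Theorem 4). For priceable rules that are committee monotone, we also obtain W[2]-hardness by an ordinary reduction (Theorem 5).
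3. Using irresolute rules, we show that neither justified representation nor its strengthening EJR+ can replace priceability unless P = NP (Theorem 8).

## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$. For parameterized complexity we refer to [6].

### 2.1 Approval-Based Multiwinner Voting

An election $(C,V)$ has a set $C$ of $m$ candidates and a multiset $V$ of $n$ votes, each a subset of $C$. A vote *approves*, or is a *supporter* of, the candidates it contains. A candidate is *approved* if it has a supporter. For $T\subseteq C$, let $V(T)$ be the multiset of votes meeting $T$, and write $V(c)$ for $V(\{c\})$. Restricting an election to $C'\subseteq C$ intersects every vote with $C'$ and keeps any empty votes.

A rule $\varphi$ assigns to each election and each $k\in[m]$ a nonempty family of $k$-subsets of $C$, called the *winning $k$-committees*. It may use the names of the candidates, for instance to break ties.

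### 2.2 Some Axiomatic Properties

**Priceability** [18]. Give every vote one unit of money. A committee $W$ is *priceable with price* $\pi\ge 0$ if the votes can pay for members of $W$ that they approve, within their budgets, so that

- every member of $W$ receives exactly $\pi$, and
- for every $c\notin W$, the unspent money of $V(c)$ totals at most $\pi$.

A rule is priceable if all its winning committees are. The original definition requires $\pi>0$. Allowing $\pi=0$ matters only when fewer than $k$ candidates are approved, in which case no positive price is possible. A committee is priceable with price $0$ exactly when it contains all approved candidates.

Call a candidate *solitary* if its supporters approve nobody else. The following facts are immediate from the definition.

**Observation 1.** *Let $W$ be priceable with price $\pi$.*

1. *Every $T\subseteq W$ satisfies $|V(T)|\ge |T|\,\pi$.*
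2. *Every $c\notin W$ has at most $\pi$ supporters who approve no member of $W$.*
3. *If $c$ is solitary, then $c\in W$ implies $\pi\le|V(c)|$, and $c\notin W$ implies $\pi\ge|V(c)|$.*

**Neutrality.** Renaming the candidates by any injective map renames the winning committees accordingly.

**Committee monotonicity.** Every winning $(k+1)$-committee contains a winning $k$-committee of the same election.

**JR and EJR+** [1, 4]. A $k$-committee $W$ satisfies EJR+ if there are no $c\notin W$, integer $j\ge1$, and nonempty $S\subseteq V(c)$ such that $|S|\ge jn/k$ and every vote in $S$ approves fewer than $j$ members of $W$. Justified representation (JR) is the same condition for $j=1$ only.

### 2.3 Problem Formulations

We use the problems of [21]. An instance specifies an election $(C,V)$, a size $k\le|C|$, a nonempty set $J\subseteq C$ of distinguished candidates, and a budget $\ell$. There are four operations.

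- **AV:** add at most $\ell$ votes from a given multiset $U$ of unregistered votes.
- **DV:** delete at most $\ell$ votes.
- **AC:** add at most $\ell$ candidates from a given set $D$ of unregistered candidates. Here the votes are given over $C\cup D$.
- **DC:** delete at most $\ell$ candidates outside $J$, leaving at least $k$ candidates.

For an operation X, the problem CCX-$\varphi$ asks whether the chair can make $J$ a subset of every winning $k$-committee. The problem DCX-$\varphi$ asks whether she can make $J$ disjoint from every winning $k$-committee.

### 2.4 Useful Hardness Problems

The following problems are NP-hard [6, 9].

- **Red-Blue Dominating Set (RBDS).** Given a bipartite graph with parts $R$ and $B$ and an integer $\kappa$, do some at most $\kappa$ vertices of $B$ dominate $R$? This is W[2]-hard for $\kappa$. We write $\Gamma(b)$ for the neighborhood of $b$. We assume that $1\le\kappa\le|B|$, that $|R|\ge2$, and that every vertex of $R$ has a neighbor.
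- **Regular Set Packing.** Given a family of at least $\kappa$ sets of equal size, does it contain a *packing* of size $\kappa$, that is, $\kappa$ pairwise disjoint members? This is W[1]-hard for $\kappa$.
- **RX3C.** Given $3\kappa$ triples over a universe of $3\kappa$ elements, with each element in three triples, do $\kappa$ of the triples partition the universe?
- **Clique.** Does a given graph have $\kappa$ pairwise adjacent vertices?

We also use the theorem of Håstad [11] and Zuckerman [22] on the independence number $\alpha$: *for every $\varepsilon\in(0,1/2)$, it is NP-hard under many-one reductions to distinguish $\nu$-vertex graphs $G$, $\nu\ge2$, with $\alpha(G)\ge\nu^{1-\varepsilon}$ from those with $\alpha(G)\le\nu^{\varepsilon}$.*

All our reductions run in polynomial time.

## 3 Constructive Control

### 3.1 Adding Voters

Our first reduction makes the price so low that a single supporter guarantees a seat.

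**Theorem 1.** *For every priceable rule $\varphi$, CCAV-$\varphi$ is NP-hard and W[2]-hard with respect to $\ell$, even with one registered vote.*

*Proof.* Given an RBDS instance, let $k=2|R|+1$ and $C=R\cup X$, where $X$ consists of $k$ new candidates. The only registered vote is $X$. For every $b\in B$ there is an unregistered vote $\Gamma(b)$. Let $J=R$ and $\ell=\kappa$.

$(\Rightarrow)$ Add the votes of a dominating set, and let $W$ be a winning committee with price $\pi$. It contains at least $|R|+1$ members of $X$, so $\pi\le1/(|R|+1)$. Suppose that some $r\in R$ is not in $W$. An added vote approving $r$ spends at most $(|R|-1)\pi$. It therefore keeps at least $2/(|R|+1)>\pi$, contradicting priceability.

$(\Leftarrow)$ Suppose that a winning committee $W$ contains $R$ after at most $\kappa$ votes are added. Then $W$ omits a member of $X$, which is approved, so the price is positive. Hence every $r\in R$ has a supporter, and the added votes give a dominating set. ∎

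### 3.2 Deleting Voters

For approval voting, deleting votes encodes domination directly [16]. An arbitrary priceable rule may resolve ties unpredictably, so we first create a margin of two votes.

**Theorem 2.** *For every priceable rule $\varphi$, CCDV-$\varphi$ is NP-hard and W[2]-hard with respect to $\ell$, even when $k=|J|=1$.*

*Proof.* Given an RBDS instance, create a candidate $p$ and a *pair candidate* $\{(i,r),(j,r')\}$ for all distinct $i,j\in[\kappa+2]$ and all $r,r'\in R$. The votes are as follows.

- For each $i\in[\kappa+2]$ and $b\in B$, a vote $v(i,b)$ approves the pair candidates containing some $(i,r)$ with $r\in\Gamma(b)$.
- Singleton votes bring the number of supporters of each pair candidate to exactly $2|B|+1$.
- There are $2|B|$ votes $\{p\}$.

Let $k=1$, $J=\{p\}$, and $\ell=\kappa(\kappa+2)$.

$(\Rightarrow)$ For a dominating set $B'$ of size at most $\kappa$, delete all $v(i,b)$ with $b\in B'$. Each pair candidate keeps at most $2|B|-1$ supporters. If $p$ loses, the price is at least $2|B|$, so no pair candidate can win. Hence $\{p\}$ is the only winning committee.

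$(\Leftarrow)$ Suppose that $\{p\}$ wins after at most $\ell$ deletions. Its price is at most $2|B|$, so by Observation 1(2) every pair candidate has lost a supporter. Replace each deleted singleton vote for a pair candidate by some $v(i,b)$ approving that candidate. We obtain at most $\ell$ votes of the form $v(i,b)$ that together approve all pair candidates.

Let $B_i$ be the set of those $b$ for which $v(i,b)$ is among these votes. If $B_i$ fails to dominate $r$ and $B_j$ fails to dominate $r'$, with $i\ne j$, then $\{(i,r),(j,r')\}$ is missed. Thus at least $\kappa+1$ of the sets $B_i$ dominate $R$. Since $\ell<(\kappa+1)^2$, one of them has size at most $\kappa$. ∎

### 3.3 Adding Candidates

The reductions above produce instances whose answer is the same for all priceable rules. We first show that this approach cannot work for CCAC.

Following Phragmén (see [3]), a *load distribution* for a set $W$ of approved candidates splits one unit for each member of $W$ among its supporters. Let $y_v$ be the total load of vote $v$. The *height* of the distribution is the pair $(b,z)$, where $b$ is the maximum load and $z$ is the number of votes with load $b$. Heights are compared lexicographically.

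If a number $b\ge\max_v y_v$ satisfies

$$\sum_{v\in V(c)}(b-y_v)\le1\qquad\text{for all }c\notin W,\tag{1}$$

then dividing the loads by $b$ shows that $W$ is priceable with price $1/b$. The next lemma is essentially the known priceability of leximax-Phragmén [15].

**Lemma 1.** *Suppose that at least $k$ candidates are approved. Among all $k$-sets of approved candidates and their load distributions, take one of minimum height. Then this set is priceable.*

*Proof.* The minimum $(b,z)$ exists by compactness. Let $W$ attain it, and suppose that $c$ violates (1). Add $c$, splitting its unit in proportion to the numbers $b-y_v$. No further vote reaches load $b$. Now remove a member of $W$ that puts positive load on a vote of load $b$. The height decreases, a contradiction. ∎

Thus priceable $k$-committees always exist. Consequently, any priceable committee of an election is the unique winner of that election under some priceable rule.

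**Theorem 3.** *There is a polynomial-time algorithm that, given a CCAC instance, correctly reports either that it is a Yes-instance for some priceable rule or that it is a No-instance for some priceable rule. Hence, unless P = NP, no polynomial-time many-one reduction from an NP-hard problem to CCAC is correct for all priceable rules simultaneously.*

*Proof.* Let $C^+$ be the set of approved registered candidates. If $|J\cup C^+|\le k$, some committee containing $J$ is priceable with price $0$ when nothing is added, and we report Yes.

Assume that $|J\cup C^+|>k$. If $|J|>k$, we report No. We also report No if $J\not\subseteq C^+$, since a priceable committee containing $J$ would have price $0$ and would have to contain $C^+$. The remaining case is $J\subseteq C^+$ and $|J|\le k<|C^+|$.

We compute a load distribution for $J$ of minimum height $(b_J,z_J)$. A linear program gives $b_J$. For each vote, another linear program minimizes its load subject to all loads being at most $b_J$. In the average of these solutions, a vote has load $b_J$ only if it does in every distribution with maximum load $b_J$. So the average has minimum height.

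Starting with $J$ selected and with these loads, we run Phragmén's sequential process on $C^+$. In each step, define $b_c$ for each unselected $c\in C^+$ by

$$\sum_{v\in V(c)}\max\{0,b_c-y_v\}=1 .$$

Select a candidate $c$ with the smallest $b_c$, call $b_c$ the *level* of the step, and replace $y_v$ by $\max\{y_v,b_c\}$ for all $v\in V(c)$. Levels do not decrease, because loads do not. Each step multiplies a common denominator of the loads by at most $n$, so the process runs in polynomial time. Stop when $k+1$ candidates are selected. Let $b$ be the last level, and let $W\supseteq J$ be the $k$ candidates selected before the last step.

**Case 1: $b\ge b_J$.** Before the last step, all loads are at most $b$, and (1) holds by the minimality of $b$. So $W$ is priceable when nothing is added. We report Yes.

**Case 2: $b<b_J$.** The final distribution still has height $(b_J,z_J)$. Remove a candidate that puts positive load on a vote of load $b_J$. This gives a $k$-subset of $C^+$ with a distribution of height less than $(b_J,z_J)$. It remains available whichever candidates are added.

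Every distribution for a superset of $J$ has height at least $(b_J,z_J)$, since discarding candidates cannot increase the height. Hence a committee of minimum height never contains $J$. By Lemma 1, some priceable rule chooses only such committees in these elections. We report No.

Finally, a reduction that is correct for all priceable rules produces instances on which they all agree. On these instances our algorithm reports the common answer. ∎

To prove hardness despite Theorem 3, we use the following election, which also serves for destructive control. Yang [21] lets a solitary candidate compete with a set packing in his reductions for sequential Thiele rules. We add *guards*, which keep the price from falling.

Let $\mathcal F$ be an indexed family of $d$-subsets of a finite set $\Omega$, where $d\ge1$. The election $E(\Omega,\mathcal F,k)$ has as candidates the members of $\mathcal F$, a candidate $p$, and $k$ guards. Its votes are

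- for each $\omega\in\Omega$, five *element votes* approving exactly the members of $\mathcal F$ that contain $\omega$;
- $5d-1$ votes $\{p\}$; and
- $5d-2$ votes $\{g\}$ for each guard $g$.

**Lemma 2.** *Delete any number of element votes from $E(\Omega,\mathcal F,k)$, and let $W$ be a priceable $k$-committee.*

*(a) If $p\notin W$, then $W$ is a packing of $k$ members of $\mathcal F$. This remains true if some guards are deleted.*

*(b) If $p\in W$, then $W\cap\mathcal F$ is a packing whose members each have at least $5d-2$ supporters. Moreover, every member of $\mathcal F$ with $5d$ supporters intersects some member of $W\cap\mathcal F$, possibly itself.*

*Proof.* Let $\pi$ be the price. Two intersecting sets together have at most $10d-5<2(5d-2)$ supporters. By Observation 1(1), $W\cap\mathcal F$ is therefore a packing whenever $\pi\ge5d-2$.

If $p\notin W$, then $\pi\ge5d-1$, so no guard is in $W$. This proves (a).

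If $p\in W$, then some guard loses, so $5d-2\le\pi\le5d-1$. The lower bound gives the first statement of (b). The upper bound and Observation 1(2) give the second. ∎

A rule that excludes $p$ thus certifies that a packing of size $k$ exists. It may, however, overlook a packing and elect $p$. Our reduction first shows the rule an exact cover instance. It then asks the chair to start from a known packing and add sets until the rule overlooks that packing. The chair can rebuild the first election if an auxiliary graph has a large independent set, and she is powerless if all its independent sets are small.

The use of a solver to search for its own failures is in the spirit of Gutfreund, Shaltiel, and Ta-Shma [10]. We hide the origin of an election by random renaming, as in the graph nonisomorphism protocol of [8].

**Theorem 4.** *For every priceable rule $\varphi$, CCAC-$\varphi$ is NP-hard under randomized polynomial-time reductions with two nonadaptive queries and one-sided error, even when $|J|=1$. In particular, it is not in P unless NP = RP. If $\varphi$ is neutral, the reduction is deterministic, and the problem is not in P unless P = NP.*

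*Proof.* We reduce from RX3C. Consider an instance with $3\kappa$ elements.

**The auxiliary graph.** Apply the Håstad–Zuckerman reduction with $\varepsilon=1/3$ to this instance. The $r$-th lexicographic power of a graph raises both its order and its independence number to the power $r$. Taking the least sufficient $r$, we obtain in polynomial time a graph $G$ on $\nu\ge(6\kappa)^3$ vertices. It has $\alpha(G)\ge\nu^{2/3}$ for a Yes-instance and $\alpha(G)\le\nu^{1/3}$ for a No-instance. Put

$$s=2\lfloor\nu^{1/3}\rfloor+1,\qquad h=s\kappa,\qquad k=h-s+1 .$$

Take $s$ disjoint copies of the RX3C instance. Together they have a universe $A$ of size $3h$ and triples $H_1,\dots,H_{3h}$. Since $2h\le6\kappa\nu^{1/3}\le\nu^{2/3}$ and $s(\kappa-1)=k-1$, the following hold.

- For a Yes-instance, $h$ of the triples partition $A$, and $\alpha(G)\ge2h$.
- For a No-instance, at most $k-1$ of the triples are pairwise disjoint, and $\alpha(G)\le(s-1)/2$.

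**The set families.** For each vertex $x$ of $G$, let $Q_x$ be the set of edges incident with $x$, padded with new elements to size $\nu$. Thus $Q_x$ and $Q_y$ are disjoint exactly when $x$ and $y$ are distinct and nonadjacent. Let $Z_1,\dots,Z_{3h}$ be pairwise disjoint sets of $\nu$ new elements each. Let $\Omega$ be the union of $A$, all $Q_x$, and all $Z_i$.

Fix an arbitrary partition of $A$ into triples $T_1,\dots,T_h$. Define three families of $(\nu+3)$-subsets of $\Omega$:

$$
\begin{aligned}
\mathcal F&=\{H_i\cup Z_i: i\in[3h]\},\\
\mathcal I&=\{T_i\cup Z_i: i\in[h]\},\\
\mathcal D&=\{T\cup Q_x: T\subseteq A,\ |T|=3,\ x\text{ a vertex of }G\}.
\end{aligned}
$$

**The queries.** Both queries have committee size $k$ and $J=\{p\}$.

1. The first has the election $E_1=E(\Omega,\mathcal F,k)$, no unregistered candidates, and $\ell=0$.
2. The second has the election $E(\Omega,\mathcal I\cup\mathcal D,k)$, with $\mathcal D$ unregistered and $\ell=|\mathcal D|$.

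The candidate $p$ and the guards have fixed names. Fix a list of $|\mathcal I\cup\mathcal D|\ge3h$ further names. Name the members of $\mathcal F$ by a uniformly random injection into this list. Independently, do the same for $\mathcal I\cup\mathcal D$.

We accept if the first answer is No or the second answer is Yes.

**No-instances are never accepted.** The family $\mathcal F$ has no packing of size $k$. By Lemma 2(a), the first answer is Yes.

For the second query, add any $\mathcal D'\subseteq\mathcal D$, and suppose that a winning committee $W$ contains $p$. Let $j=|W\cap\mathcal D'|$. By Lemma 2(b), these $j$ sets are pairwise disjoint, so $j\le\alpha(G)\le(s-1)/2$. Each of them meets at most three members of $\mathcal I$. Since $\mathcal I$ is a packing, Lemma 2(b) forces every member of $\mathcal I$ that meets none of them into $W$. Besides $p$, the committee therefore contains at least

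$$j+(h-3j)\ge h-s+1=k$$

candidates, which is impossible. So the second answer is No.

**Yes-instances are accepted with probability at least $3/4$.** Choose a permutation $\rho$ of $[3h]$ such that $H_{\rho(1)},\dots,H_{\rho(h)}$ partition $A$. Choose a permutation $\sigma$ of $A$ with $\sigma(H_{\rho(i)})=T_i$ for all $i\in[h]$. Let $x_{h+1},\dots,x_{3h}$ be distinct, pairwise nonadjacent vertices of $G$, and put

$$\mathcal D^*=\{\sigma(H_{\rho(i)})\cup Q_{x_i}: h<i\le3h\}\subseteq\mathcal D .$$

These choices are used only in the analysis and do not depend on the random names. Adding $\mathcal D^*$ in the second query gives the election $E^*=E(\Omega,\mathcal I\cup\mathcal D^*,k)$.

Each of the two lists

$$Z_{\rho(1)},\dots,Z_{\rho(3h)}\qquad\text{and}\qquad Z_1,\dots,Z_h,\ Q_{x_{h+1}},\dots,Q_{x_{3h}}$$

consists of pairwise disjoint $\nu$-subsets of $\Omega\setminus A$. So $\sigma$ extends to a permutation of $\Omega$ that maps the first list to the second, term by term. This permutation maps $\mathcal F$ onto $\mathcal I\cup\mathcal D^*$. As votes form a multiset, $E_1$ and $E^*$ differ only in the names of their set candidates.

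In both elections these names form a uniformly random injection into the same list. Hence $E_1$ and $E^*$ have the same distribution. Let $\theta$ be the probability, under this distribution, that $p$ belongs to all winning committees. The first answer is Yes with probability $\theta$. The second answer is No with probability at most $1-\theta$. These events are independent, so we reject with probability at most $\theta(1-\theta)\le1/4$.

With fair coins, the injections can be drawn by rejection sampling with a polynomial cutoff, rejecting the input if the cutoff is reached. This keeps the acceptance probability above $1/2$.

If $\varphi$ is neutral, use any fixed names. Then $p$ belongs to all winning committees of $E_1$ if and only if the same holds for $E^*$. So every Yes-instance is accepted. ∎

If we also assume committee monotonicity, the obstacle of Theorem 3 disappears.

**Theorem 5.** *For every priceable and committee monotone rule $\varphi$, CCAC-$\varphi$ is NP-hard under many-one reductions and W[2]-hard with respect to $k+\ell$, even when $|J|=1$.*

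*Proof.* Given an RBDS instance, let $\delta=2\kappa+2$, $k=\kappa+\kappa\delta+1$, and $\ell=\kappa$. Replace every vertex of $R$ by $k$ copies with the same neighbors, and call the resulting set $R'$. Put $q=2|R'|+2|B|$.

The registered candidates are $R'\cup\{p\}$, the unregistered candidates are $B$, and $J=\{p\}$. Create two votes $\{r,b\}$ for each adjacent pair $r\in R'$, $b\in B$. Then add singleton votes until $p$ has $q$ supporters, each $r\in R'$ has $q+1$, and each $b\in B$ has $q+\delta$.

$(\Rightarrow)$ Add a dominating set $B'$ of size exactly $\kappa$. A priceable $\kappa$-committee other than $B'$ would contain a registered candidate, so its price would be at most $q+1$. It would also omit some $b\in B'$, and at least $q+\delta-2\kappa=q+2$ supporters of $b$ would approve none of its members. This contradicts Observation 1(2). Thus $B'$ is the only winning $\kappa$-committee.

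By monotonicity, every winning $k$-committee $W$ contains $B'$. Suppose that $p\notin W$, so that the price is at least $q$. Every member of $R'$ shares at least two supporters with $B'$. Hence

$$|V(W)|\le\kappa(q+\delta)+(k-\kappa)(q-1)=kq-1,$$

contradicting Observation 1(1).

$(\Leftarrow)$ Suppose that the added candidates fail to dominate some vertex of $R$. Its $k$ copies are then solitary, with $q+1$ supporters each. A committee containing $p$ omits one of them, so its price would be both at most $q$ and at least $q+1$. Thus $p$ is in no winning committee. ∎

Theorem 5 applies to sequential Phragmén. Its conclusion also holds for Equal Shares completed by sequential Phragmén. Indeed, the construction has $n/k\ge|R|(q+1)>q+\delta$, so the first phase of Equal Shares selects nobody and the two rules coincide on these instances.

### 3.4 Deleting Candidates

Deleting candidates can make votes empty, which takes their money out of the election. The combinatorial idea resembles rank reduction in transversal matroids [14].

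**Theorem 6.** *For every priceable rule $\varphi$, CCDC-$\varphi$ is NP-hard, even when $|J|=1$.*

*Proof.* Let $(G,\kappa)$ be a Clique instance with $\nu$ vertices and $a$ edges, and put $t=\binom{\kappa}{2}$. We may assume that $2\le\kappa<\nu$ and $a\ge t$. Let

$$L=\nu+1,\qquad k=(a-t)L+1,\qquad K=(\kappa+1)k,\qquad \ell=\kappa K .$$

Create a candidate $p$ and a set $C(u)$ of $K$ candidates for each vertex $u$. There is one vote $\{p\}$, and for every edge $\{u,u'\}$ there are $L$ votes $C(u)\cup C(u')$. Let $J=\{p\}$.

$(\Rightarrow)$ Delete $C(u)$ for all $u$ in a clique of size $\kappa$. At least $K\ge k$ candidates remain, and those other than $p$ together have $(a-t)L=k-1$ supporters. A priceable committee without $p$ would have price at least $1$, contradicting Observation 1(1).

$(\Leftarrow)$ Suppose that a winning committee $W$ contains $p$ after at most $\ell$ deletions. Its price satisfies $\pi\le1$. Call a vertex $u$ *exhausted* if every member of $C(u)$ is deleted or elected. This requires at least $K-k+1$ deletions from $C(u)$. Since $(\kappa+1)(K-k+1)=\ell+\kappa+1$, at most $\kappa$ vertices are exhausted.

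Assume that $G$ has no clique of size $\kappa$. Then at least $a-t+1$ edges have an endpoint that is not exhausted. The votes of these edges start with at least $k-1+L$ units of money and spend at most $(k-1)\pi$. So they keep at least $L$.

Now choose one remaining loser in $C(u)$ for each vertex $u$ that is not exhausted. Each of the votes just considered approves one of these at most $\nu$ losers. By priceability, these votes keep at most $\nu\pi<L$, a contradiction. ∎

## 4 Destructive Control

The election of Lemma 2 settles three of the destructive problems at once.

**Theorem 7.** *For every priceable rule $\varphi$, the problems DCAV-$\varphi$, DCAC-$\varphi$, and DCDC-$\varphi$ are NP-hard. The first two are W[1]-hard with respect to $k+\ell$, and the third is W[1]-hard with respect to $m-\ell$. All of this holds even when $|J|=1$.*

*Proof.* Take an instance of Regular Set Packing and add a new *private* element to each set. This does not change which sets are disjoint. Let $\mathcal F$ be the resulting family of $d$-subsets of a universe $\Omega$. Put $k=\kappa$ and $J=\{p\}$, and use $E(\Omega,\mathcal F,k)$ as follows.

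- For DCAV, the votes of the private elements are unregistered, and $\ell=5\kappa$.
- For DCAC, the members of $\mathcal F$ are unregistered, and $\ell=\kappa$.
- For DCDC, we set $\ell=|\mathcal F|-\kappa$, so that $m-\ell=2\kappa+1$.

$(\Rightarrow)$ Let $\mathcal I\subseteq\mathcal F$ be a packing of size $\kappa$. In the three problems respectively, add the votes of the private elements of $\mathcal I$, add $\mathcal I$, or delete $\mathcal F\setminus\mathcal I$. In each case, every member of $\mathcal I$ has $5d$ supporters, and every other set still present has $5d-5$.

Suppose that a winning committee $W$ contains $p$. By Lemma 2(b), $W\cap\mathcal F\subseteq\mathcal I$. The inclusion is strict because $|W\cap\mathcal F|<k$. A member of $\mathcal I\setminus W$ then intersects no member of $W\cap\mathcal F$, contradicting Lemma 2(b).

$(\Leftarrow)$ By Lemma 2(a), after any control action, a winning committee without $p$ is a packing of size $\kappa$. ∎

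The direction $(\Leftarrow)$ does not use the budget. For these three types of control, it is therefore NP-hard to decide whether the chair can succeed at any cost.

For the remaining problem, take the instance of Theorem 2 and let $J$ consist of all candidates except $p$. Since $k=1$, excluding $J$ is the same as making $p$ the unique winner.

**Corollary 1.** *For every priceable rule $\varphi$, DCDV-$\varphi$ is NP-hard and W[2]-hard with respect to $\ell$, even when $k=1$.*

## 5 Concluding Remarks

### 5.1 Summary of Our Main Contribution

Unless NP = RP, no anonymous priceable rule admits a polynomial-time algorithm for any of the eight standard control problems. For seven of them, the assumption P ≠ NP and a rule-independent many-one reduction suffice. For CCAC, no such reduction exists unless P = NP, and our proof instead tests the behavior of the rule on two related instances.

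### 5.2 Remarks on Other Proportionality Axioms

Our results do not extend to every notion of proportionality. The rules below have many ties and are meant only as counterexamples.

**Theorem 8.** *There is a neutral irresolute rule satisfying EJR+ for which DCDV, DCAC, and DCDC are polynomial-time solvable. There is a neutral irresolute rule satisfying JR for which all four destructive problems are polynomial-time solvable.*

*Proof.* Suppose that at least $k$ candidates are approved, and let $p$ be one of them. We first show that $p$ belongs to an EJR+ committee of approved candidates, adapting the swap argument of [1].

Among the $k$-committees of approved candidates that contain $p$, let $W$ maximize the PAV score $\sum_{v\in V}\sum_{i=1}^{|v\cap W|}1/i$. If $c$ witnesses a violation of EJR+, adding $c$ raises the score by at least $n/k$. For each member of $W\cup\{c\}$, consider the loss in score caused by removing it. These losses sum to at most $n$. The loss of $c$ is at least $n/k$, and that of $p$ is positive. So the losses of the other $k-1$ members sum to less than $(k-1)n/k$. For $k=1$ this is impossible. For $k>1$, one of these losses is less than $n/k$, and replacing that member by $c$ improves $W$, a contradiction.

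**The EJR+ rule.** If at least $k$ candidates are approved, return all EJR+ committees of approved candidates. Otherwise, return all committees containing every approved candidate.

By the above, $J$ is disjoint from all winning committees exactly when no member of $J$ is approved and at least $k$ candidates are approved. For DCDV, it is therefore optimal to delete exactly the votes meeting $J$. For DCAC, it is optimal to add as many approved candidates as allowed. For DCDC, deletions never help.

**The JR rule.** Let $\mu$ be the size of a maximum matching between votes and candidates they approve. If $\mu\ge k$, use the previous rule. Otherwise, return all JR committees.

Every nonempty vote approves a candidate covered by a fixed maximum matching. So if $\mu<k$, every committee containing these $\mu$ candidates satisfies JR, and every candidate belongs to some winning committee. Thus $J$ is disjoint from all winning committees exactly when no member of $J$ is approved and $\mu\ge k$.

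DCDV and DCDC are solved as before. For DCAV and DCAC, answer No if a registered vote meets $J$. For DCAV, also discard the unregistered votes meeting $J$. Let $\mu_0$ be the value of $\mu$ with nothing added, and let $\mu_1$ be its value with everything available added. The best attainable value is $\min\{\mu_0+\ell,\mu_1\}$, since one addition raises $\mu$ by at most one, and each augmenting path covers just one further vote and one further candidate. It remains to compare this value with $k$. ∎

### 5.3 Future Research

Our reductions for CCAV and DCDV use many distinguished candidates, and we do not know whether one suffices for every priceable rule. We also do not know whether Theorem 4 can be derandomized for rules that are neither neutral nor committee monotone. Finally, Theorem 8 relies on ties and concerns only destructive control. Does every resolute rule satisfying JR resist all eight types of control?
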